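# Link Recommendation before the Seeds Are Known: Lower Bounds on Precomputed Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with augmentation (IMA) asks for $k$ links leaving a seed set $S$ that maximize the spread of $S$ under the independent cascade model. The AIS algorithm of Chen, Song and Tang achieves ratio $1-1/e-\varepsilon$, but it must be rerun for each seed set. We study how far this guarantee can be strengthened to hold for all seed sets at once. Fix the graph and the candidate links. A *menu* is a list of $M$ solutions computed without knowing $S$. It has ratio $\alpha$ if, for every $S$ containing the tails of the candidates, some entry is an $\alpha$-approximation.

We prove that the best worst-case ratio is exactly $1-\lfloor (M+1)^2/4\rfloor/(M(M+1))$. In particular, two entries can always achieve $2/3>1-1/e$. Our main result is that efficient algorithms need far larger menus. Unless $\mathrm{NP}=\mathrm{RP}$, for no fixed $M$ can ratio $1-1/e-c/M$ be reached in polynomial time, where $c>0$ is an absolute constant. A randomized polynomial-time algorithm reaches $1-1/e-O(\log M/M)$. Under that assumption, the guarantee of AIS therefore takes $\widetilde\Theta(1/\varepsilon)$ efficiently computed entries, although two suitable entries exist.

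## 1 Introduction

A social platform can help a campaign spread by recommending new connections to its participants. The IMA problem [5] models this task: given a network, a seed set $S$ and candidate links that start in $S$, add $k$ candidates so that the expected spread of $S$ is as large as possible. Chen, Song and Tang [4] give a scalable algorithm, AIS, with ratio $1-1/e-\varepsilon$, and they observe that the constant $1-1/e$ is optimal.

Two features of their work suggest that the guarantee could still be improved in another direction. First, their key identity [4, Lemma 4.1] shows that a link matters only through its head and its probability. Second, their objective includes the spread that $S$ already has. A link can be wasted because the seeds already reach its audience, but that audience still counts. Good recommendations may therefore depend only weakly on the seeds.

This raises a question for a platform whose seed set keeps changing. *Can it precompute a few solutions so that, whatever the seeds turn out to be, one of them has the guarantee of AIS?* We show that two solutions suffice in principle, and that a polynomial-time algorithm needs $\Omega(1/\varepsilon)$ of them unless $\mathrm{NP}=\mathrm{RP}$.

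The lower bound concerns ratios *below* $1-1/e$, which are attainable for each seed set separately, so the usual hardness of maximum coverage does not give it. A hard instance must contain, for every menu that an algorithm can find, links that avoid the audience of that menu. The difficulty is that the algorithm may use the same links to avoid overlap within its own solutions. We break this symmetry with a tournament. A link may avoid only links that it beats. The adversary can locally beat all relevant links of the menu, whereas a link of the menu beats at most half of its companions on average.

**Contributions.** All results concern the independent cascade model with a fixed candidate set, and a guarantee that holds simultaneously for the seed sets containing the candidates' tails.

1. We determine the optimal worst-case ratio of $M$-entry menus without computational limits. Its values are $1/2,\,2/3,\,2/3,\,7/10,\,7/10,\dots$, with limit $3/4$ (Theorem 4.1).
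2. For every fixed $M$, we rule out ratio $1-1/e-c/M$ in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.1). This holds even under the assumption of [4] that the seed set is at least as influential as any single node.
3. We give a randomized polynomial-time algorithm with ratio $1-1/e-O(\log M/M)$ (Theorem 6.1). The loss in the lower bound is thus tight up to a factor $O(\log M)$.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem and the tools. Section 4 gives the exact ratio of menus. Section 5 proves the lower bound, and Section 6 gives the algorithm. Section 7 lists open questions.

## 2 Related Work

### 2.1 Influence Maximization and Link Recommendation

Kempe et al. [15] formulate influence maximization as a submodular problem. Borgs et al. [3] introduce reverse reachable (RR) sets, and recent work obtains almost linear running times for all budgets [17, 18]. D'Angelo et al. [5] propose IMA, and Chen et al. [4] adapt RR sets to it. Both of these IMA algorithms take the seed set as input.

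### 2.2 Solutions That Tolerate Unknown Additions

The closest work is on *addition-robust* submodular maximization, introduced by Dütting et al. [8]. There, a solution is chosen before an unknown set is added to it. They show that the optimal ratio is $1/2$ for one deterministic solution. For coverage functions, they show that it is $3/4$ for an unrestricted distribution over solutions. Fu et al. [13] obtain $1-1/e-\varepsilon$ in expectation in polynomial time for the associated online coverage problem, using the gradient of the concave Poisson extension.

The constants $1/2$, $3/4$ and $1-1/e$ thus come from these works. Our contribution is the dependence on the number $M$ of solutions, both with and without computational limits. Small portfolios of solutions have also been studied for other families of objectives [6, 14].

Several of our tools are borrowed. The reduction builds on Feige's partition gadget [10], in a multi-ary form similar to that of Barman et al. [2]. We add the filters and the tournament. The potential in Section 4 is in the spirit of non-oblivious local search [11]. Section 6 uses the convex rounding idea of Dughmi et al. [7] and a gradient certificate like that of [13]. It adds a rounding analysis that keeps the menu small while handling all seed sets together.

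## 3 Preliminaries

### 3.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Let $E_{\mathcal C}$ be a set of candidate links disjoint from $E$, and let $1\le k\le |E_{\mathcal C}|$. Every edge and candidate is independently *live* with a given probability. For $A\subseteq E_{\mathcal C}$, the spread $\sigma(A,S)$ is the expected number of nodes reachable from $S$ along live members of $E\cup A$.

A *solution* is a set of at most $k$ candidates. A seed set is *admissible* if it contains the tail of every candidate, as IMA requires. For example, the links may all start at a sponsor's account while the other seeds vary freely.

| Notation | Meaning |
|---|---|
| $\sigma(S)$ | $\sigma(\emptyset,S)$ |
| $\sigma^\circ$ | $\max_{v\in V}\sigma(\{v\})$ |
| $\mathrm{OPT}(S)$ | the maximum of $\sigma(O,S)$ over solutions $O$ |
| $A_1,\dots,A_M$ | the entries of a menu |

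**Definition 3.1 (Menu).** An *$M$-menu* for $(G,E_{\mathcal C},k)$ is a list of solutions $A_1,\dots,A_M$, not necessarily distinct. It has *ratio* $\alpha$ if
$$\max_i\sigma(A_i,S)\ge\alpha\,\mathrm{OPT}(S)\quad\text{for every admissible }S.$$

Our lower bounds hold for this definition. Our positive results hold even when the maximum is replaced by the average.

### 3.2 A Certificate That Ignores the Seeds

Choose a uniformly random root, and let $R$ be the set of nodes that reach it along live edges of $G$. This is an RR set [3]. Let $Q$ be the set of live candidates whose head lies in $R$. For admissible $S$,
$$\sigma(A,S)=n\Pr[S\cap R\ne\emptyset\ \text{ or }\ A\cap Q\neq\emptyset].\tag{1}$$
Indeed, if a live path from $S$ to the root uses links of $A$, its last such link lies in $Q$. Conversely, a link of $A\cap Q$ starts at a seed and leads to the root. This is the sampling form of [4, Lemma 4.1].

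Given a menu, let $a=a(Q)$ be the fraction of its entries that meet $Q$. Given a solution $O$, let $o=o(Q)$ be the indicator that $O$ meets $Q$. For a parameter $\gamma\in(0,1)$, define
$$Z_O=\begin{cases}a-1+\gamma,&o=1,\\ \min\{a,\gamma\},&o=0.\end{cases}$$

**Lemma 3.2.** For every admissible $S$ and every solution $O$,
$$\frac1M\sum_i\sigma(A_i,S)-(1-\gamma)\,\sigma(O,S)\ge n\,\mathbb E[Z_O].$$

*Proof.* By (1), the left side is $n$ times the expectation of a variable that equals $\gamma$ when $S$ meets $R$, and $a-(1-\gamma)o$ otherwise. Both values are at least $Z_O$. ∎

### 3.3 Label Cover and Tournaments

A *Label Cover* instance consists of a bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\psi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge $xy$. A labeling satisfies $xy$ if $\psi_{xy}$ sends the label of $x$ to the label of $y$. The *value* is the largest fraction of edges satisfied by one labeling.

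**Lemma 3.3 ([1, 16]; regular form in [10]).** For every $\eta>0$ there is a constant $K$ such that it is NP-hard to distinguish value $1$ from value at most $\eta$, on biregular instances whose degrees and alphabet sizes are at most $K$.

In a *tournament*, exactly one of any two distinct vertices *beats* the other, and no vertex beats itself.

**Lemma 3.4 (Erdős [9]).** For every $N$ there is a finite tournament with more than $N$ vertices in which, for every set of at most $N$ vertices, some vertex beats all members of the set.

## 4 The Exact Ratio of Menus

Define
$$\gamma_M=\frac{\lfloor (M+1)^2/4\rfloor}{M(M+1)}.$$
This equals $\frac14+\frac1{4M}$ for odd $M$ and $\frac14+\frac1{4(M+1)}$ for even $M$.

**Theorem 4.1.** Let $M\ge1$. Every instance has an $M$-menu with
$$\frac1M\sum_i\sigma(A_i,S)\ge(1-\gamma_M)\,\mathrm{OPT}(S)\quad\text{for all admissible }S.$$
For every $\alpha>1-\gamma_M$, some instance with $k=1$ has no $M$-menu of ratio $\alpha$, even if only seed sets with $\sigma(S)\ge\sigma^\circ$ are considered.

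We prove the two directions in turn.

**Existence.** Put $\gamma=\gamma_M$, $d_0=0$, and $d_j=\min\{1/M,\gamma/j\}$ for $j\ge1$. Write $j=Ma$ for the number of entries meeting $Q$. Choose a menu that maximizes $\mathbb E[d_0+\dots+d_j]$.

Fix a solution $O$, and replace $A_i$ by $O$. The sum $d_0+\dots+d_j$ rises by $d_{j+1}$ if $O$ meets $Q$ and $A_i$ does not. It falls by $d_j$ in the reverse situation, and is otherwise unchanged. No replacement increases its expectation, so summing over $i$ gives
$$\mathbb E[o\,(M-j)d_{j+1}]\le\mathbb E[(1-o)\,jd_j]=\mathbb E[(1-o)\min\{a,\gamma\}].\tag{2}$$

We claim that $(M-j)d_{j+1}\ge1-a-\gamma$. This is immediate when $d_{j+1}=1/M$. When $d_{j+1}=\gamma/(j+1)$, it is equivalent to
$$\gamma M(M+1)\ge(j+1)(M-j),$$
which holds by the definition of $\gamma_M$. Hence (2) gives $\mathbb E[Z_O]\ge0$ for every $O$, and Lemma 3.2 proves the guarantee.

**Tight Example.** Let $r=\lfloor(M+1)/2\rfloor$. Take an isolated node $u_0$, nodes $v_0,\dots,v_M$, and the candidates $\langle u_0,v_i\rangle$. For each $r$-subset $I\subseteq\{0,\dots,M\}$, add the same large number of sinks, each with an edge from $v_i$ for every $i\in I$. All probabilities are $1$, and $k=1$. Let $n'$ be the number of sinks.

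Any $M$-menu omits a candidate, which by symmetry is $\langle u_0,v_0\rangle$. Let $S$ consist of $u_0$ and the sinks with $0\notin I$. Then $\mathrm{OPT}(S)=n'+2$. For $i\ne0$, the link to $v_i$ misses all sinks with $0\in I$ and $i\notin I$. These form a fraction
$$\frac{r(M+1-r)}{M(M+1)}=\gamma_M$$
of the sinks. Every entry therefore has spread at most $(1-\gamma_M)n'+2$, which is less than $\alpha\,\mathrm{OPT}(S)$ for large $n'$. Finally, $r\le(M+1)/2$ implies $\sigma(S)\ge\sigma^\circ$. ∎

## 5 A Lower Bound for Efficiently Computed Menus

**Theorem 5.1.** Let $c=10^{-9}$ and fix $M\ge1$. Suppose that a randomized polynomial-time algorithm, given any $(G,E_{\mathcal C},k)$, returns an $M$-menu of ratio $1-1/e-c/M$ with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$. If the algorithm is deterministic, then $\mathrm P=\mathrm{NP}$.

This remains true if all probabilities are $1$, all candidates share one tail, and the ratio is required only for seed sets with $\sigma(S)\ge\sigma^\circ$.

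We turn a Label Cover instance into an IMA instance. When the former is satisfiable, every menu either reveals a nontrivial labeling or fails on some seed set.

### 5.1 The Construction

**Constants.** Let $\lambda=100M$, $\rho_0=\Pr[\mathrm{Poi}(\lambda-1)=\lambda-1]$, and $\rho=1.01\rho_0$. Stirling's bounds give $1/(30\sqrt M)\le\rho\le1/10$. Put
$$D=\lceil1000/\rho\rceil,\qquad\varphi=1/D,\qquad\xi=\varphi^2/3.$$
Then $\rho/1001\le\varphi\le\rho/1000$, so $\varphi^2\ge c/M$.

For an integer $h$, let $N=\lambda h$ and
$$P(t)=\Pr[\mathrm{Bin}(N-t,1/h)\ge\lambda].$$

**Lemma 5.2.** For all sufficiently large $h$,
$$0.9\rho\le h\,(P(t)-P(t+1))\le\rho\qquad\text{for integers }0\le t<3h,\tag{3}$$
$$(1-1/h)^s\ge e^{-s/h}-\xi\ge 1/25\qquad\text{for }0\le s\le3h.\tag{4}$$

*Proof.* The middle term of (3) equals $\Pr[\mathrm{Bin}(N-t-1,1/h)=\lambda-1]$. This binomial has mean $\lambda-1+w$ with $w\in[-2,1]$. As $h\to\infty$, the probability differs by $o(1)$, uniformly in $t$, from the Poisson probability
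$$\rho_0\Big(1+\frac w{\lambda-1}\Big)^{\lambda-1}e^{-w}.$$
Since $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, this lies between $\rho_0e^{-4/99}\ge0.96\rho_0$ and $\rho_0$. This proves (3). Inequality (4) follows from uniform convergence and $e^{-3}-\xi>1/25$. ∎

Fix such an $h$ with $h\ge2/\varphi^2$. Fix a tournament from Lemma 3.4 for this $N$, and call its vertices *ranks*. Set
$$\Lambda=Mh/\xi,\qquad \eta=\xi/(h\Lambda)^2.$$
All these objects depend only on $M$. Take a Label Cover instance from Lemma 3.3 with this $\eta$.

**Cells.** A *cell* is a tuple $(y;x_1,\dots,x_h)$ in which $y\in Y$ and each $x_j$ is a neighbor of $y$. Repetitions are allowed. By biregularity, a uniform cell has $y$ uniform in $Y$ and the $x_j$ independent given $y$, and each $x_j$ is uniform in $X$.

**Atoms and Filters.** A *coordinate* is a pair consisting of a label in $\Sigma_Y$ and a rank. Let $\Gamma$ be the set of coordinates, so $|\Gamma|>N$. An *atom* is a pair $(\kappa,j)\in\Gamma\times[h]$, and its rank is that of $\kappa$.

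A *filter* is a pair $(r,F)$, where $F$ is a set of exactly $N$ atoms on distinct coordinates and $r$ is a rank that beats the rank of every atom in $F$.

**Elements.** Each cell has its own *element* node for every pair $(z,f)\in[h]^\Gamma\times[D]^\Gamma$. At this element, the atom $(\kappa,j)$ *fires* if $z_\kappa=j$, and the coordinate $\kappa$ is *fragile* if $f_\kappa=1$. At a uniform element of a cell, these events have probabilities $1/h$ and $\varphi$, and all components of $(z,f)$ are independent.

**Relays.** There is one *relay* node for each choice of

- a position $j\in[h]$, a vertex $x\in X$, and a label $\alpha\in\Sigma_X$;
- one filter for every cell with $x_j=x$.

The relay *belongs* to the cells with $x_j=x$. In such a cell $(y;x_1,\dots,x_h)$, its *projected label* is $\psi_{xy}(\alpha)$. If its filter there is $(r,F)$, its atom there is $(\kappa,j)$ with $\kappa=(\psi_{xy}(\alpha),r)$. The edges of $G$ are given by the following rule.

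> The relay has an edge to every element of the cell at which its atom fires, except those at which $\kappa$ is fragile and at least $\lambda$ atoms of $F$ fire.

We say that a relay *covers* its out-neighbors.

**Candidates.** Add an isolated node $u_0$ and a candidate link from $u_0$ to every relay. We identify each candidate with its relay. All probabilities are $1$, and $k=h|X|$.

Each relay belongs to at most $K^h$ cells, and there are constantly many filters. The instance can therefore be built in polynomial time, and its out-degrees are bounded by a constant.

### 5.2 Menus with Many Clashes

Fix an $M$-menu. A cell *clashes* if two relays of $A_1\cup\dots\cup A_M$ belong to it, have different positions, and have the same projected label there.

**Lemma 5.3.** If more than a $2\xi$ fraction of the cells clash, the Label Cover value exceeds $\eta$.

*Proof.* A relay belongs to a uniform cell with probability $1/|X|$. A cell thus contains at most $Mk/|X|=Mh$ menu relays on average. By Markov's inequality, more than a $\xi$ fraction of the cells both clash and contain at most $\Lambda$ menu relays.

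For each pair $(j,x)$ independently, choose a uniform menu relay with position $j$ and vertex $x$, and let $\alpha_j(x)$ be its label. If there is none, use any label. In each of the cells just counted, a clashing pair is chosen with probability at least $1/\Lambda^2$. Hence there are positions $j\ne j'$ and fixed choices for which
$$\Pr_{y,x,x'}\big[\psi_{xy}(\alpha_j(x))=\psi_{x'y}(\alpha_{j'}(x'))\big]>\frac{\xi}{h^2\Lambda^2}=\eta,$$
where $x,x'$ are independent uniform neighbors of a uniform $y$.

Label $X$ by $\alpha_j$, and label each $y$ by $\psi_{x'y}(\alpha_{j'}(x'))$ for a random neighbor $x'$. The expected fraction of satisfied edges exceeds $\eta$. ∎

### 5.3 Menus with Few Clashes

Suppose now that a labeling $\alpha^*$ satisfies every edge. We use it to build a solution $O$ tailored to the menu.

The *load* of an entry in a cell is the number of its relays that belong to the cell, divided by $h$. Every entry has average load at most $1$. Call an entry *light* in a cell if its load there is at most $3$.

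In a cell that does not clash, distinct atoms of menu relays have distinct coordinates. The light entries use at most $3Mh\le N$ atoms in total. Extend these to a set $F^*$ of exactly $N$ atoms on distinct coordinates. By Lemma 3.4, some rank $r^*$ makes $(r^*,F^*)$ a filter. In a cell that clashes, let $(r^*,F^*)$ be any filter.

For each $(j,x)$, put into $O$ the relay with label $\alpha^*(x)$ and these filters. Then $|O|=k$. In a cell with right vertex $y$, the atoms of $O$ are $(\kappa^*,1),\dots,(\kappa^*,h)$, where $\kappa^*=(\alpha^*(y),r^*)$. Exactly one of them fires at each element. Consequently,
$$O\text{ misses an element}\iff\kappa^*\text{ is fragile and at least }\lambda\text{ atoms of }F^*\text{ fire.}\tag{5}$$

**Lemma 5.4.** Let an entry $A$ have load $L$ in a cell that does not clash. Let $\mu$ be the fraction of the cell's elements covered by $O$ and not by $A$. Then
$$\mu\ge\frac{2-L}e+3\varphi^2-\xi.\tag{6}$$

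*Proof.* For $L>3$ the right side is negative, so assume that $A$ is light. Suppose that $A$ uses $s=\ell h$ distinct atoms in the cell. They have distinct coordinates, and all lie in $F^*$. Call an atom *single* if exactly one relay of $A$ uses it, and let there be $\ell_1h$ single atoms. Counting relays gives
$$0\le\ell-\ell_1\le L-\ell,\qquad \ell\le 3.\tag{7}$$
Put $p_0=(1-1/h)^s$. We consider disjoint events on which a uniform element is covered by $O$ and missed by $A$.

*No atom of $A$ fires.* This has probability $p_0$. Conditioned on it, the other $N-s$ atoms of $F^*$ still fire independently. By (5) and (3), this case contributes
$$p_0\,(1-\varphi P(s))\ge p_0\,(1-\varphi P(0)+0.9\varphi\rho\ell).\tag{8}$$

*Exactly one atom of $A$ fires, and its relay filters the element out.* Let $b$ be a single atom, with coordinate $\kappa$, whose relay has filter $(r,F)$. Let $t_b$ be the number of atoms of $A$ whose rank is beaten by $r$. At most $t_b$ atoms of $F$ lie on coordinates used by $A$.

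The probability that $b$ is the only firing atom of $A$ is at least $p_0/h$. Conditioned on this, at least $\lambda$ atoms of $F$ fire with probability at least $P(t_b)$. Since $r^*$ beats $r$, we have $\kappa^*\ne\kappa$. So, independently of all firings, $\kappa$ is fragile and $\kappa^*$ is not with probability $\varphi(1-\varphi)$. When all of this happens, $A$ misses the element and $O$ covers it.

For any two atoms, at most one of their ranks beats the other. Hence $\sum_bt_b\le s^2/2$, and (3) gives
$$3\ge\frac1h\sum_{b\text{ single}}P(t_b)\ge\ell_1P(0)-\frac{\rho\ell^2}2.$$
The single atoms therefore contribute at least
$$p_0\Big(\varphi\ell_1P(0)-\frac{\varphi\rho\ell^2}2-3\varphi^2\Big).\tag{9}$$

*Combining the cases.* Adding (8) and (9),
$$\mu\ge p_0\Big(1-\varphi P(0)(1-\ell_1)+\varphi\rho\big(0.9\ell-\ell^2/2\big)-3\varphi^2\Big).$$
The term $0.9\ell-\ell^2/2$ is positive at $\ell=1$ because of the factor $1/2$ supplied by the tournament. It remains to show that uneven loads cannot cancel this advantage.

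Let $w=|\ell-1|\le2$. By (7), $1-\ell_1\le w+(L-\ell)$. Also $0.9\ell-\ell^2/2\ge0.4-1.1w$, and $1.1\rho\le1$. Using $p_0\le1$, and then (4) and $\rho\ge1000\varphi$, we obtain
$$\begin{aligned}\mu&\ge p_0(1+0.4\varphi\rho)-2\varphi w-\varphi(L-\ell)-3\varphi^2\\&\ge e^{-\ell}-\xi+13\varphi^2-2\varphi w-\varphi(L-\ell).\end{aligned}$$

The function $(e^{-u}-1+u)/u^2$ is decreasing and exceeds $e/10$ at $u=2$. Taking $u=\ell-1$ gives $e^{-\ell}\ge(2-\ell)/e+w^2/10$. Finally,
$$\frac{w^2}{10}-2\varphi w\ge-10\varphi^2,\qquad\frac{2-\ell}e-\varphi(L-\ell)\ge\frac{2-L}e.$$
Together these inequalities give (6). ∎

### 5.4 Putting It Together

*Proof of Theorem 5.1.* Run the algorithm on the constructed instance. Accept if it returns an $M$-menu for which more than a $2\xi$ fraction of the cells clash. This test takes polynomial time. By Lemma 5.3, it never accepts when the Label Cover value is at most $\eta$.

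Suppose that the value is $1$ and that at most a $2\xi$ fraction of the cells clash. We show that the menu does not have the promised ratio.

Build $O$ as in Section 5.3, and fix an entry $A_i$. The right side of (6) is below $1$, so (6) fails by less than $1$ in a cell that clashes. All cells have the same number of elements, and the average load is at most $1$. The fraction of all elements covered by $O$ and not by $A_i$ is therefore at least
$$\frac1e+3\varphi^2-\xi-2\xi=\frac1e+2\varphi^2.$$

Let $S$ consist of $u_0$ and all elements missed by $O$. This seed set is admissible and does not depend on $i$. Let $n'$ be the number of elements. Then $\mathrm{OPT}(S)\ge\sigma(O,S)>n'$.

There are at least $|X|$ cells, each with at least $h^2$ elements, so $k+1\le2n'/h\le\varphi^2n'$. For every $i$,
$$\sigma(A_i,S)\le k+1+\Big(1-\frac1e-2\varphi^2\Big)n'<\Big(1-\frac1e-\frac cM\Big)\mathrm{OPT}(S).$$

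By (5), $\sigma(S)\ge\varphi P(0)\,n'$, while $\sigma^\circ$ is bounded by a constant. Taking constantly many disjoint copies of the Label Cover instance at the outset preserves its value and ensures $\sigma(S)\ge\sigma^\circ$.

Thus, when the value is $1$, every menu with the promised ratio is accepted. The test solves an NP-hard problem with one-sided error at most $1/2$, and with no error if the algorithm is deterministic. ∎

## 6 A Nearly Matching Algorithm

### 6.1 The Algorithm

The algorithm receives $M\ge100$, a failure probability $\delta\in(0,1)$, and a lower bound $\sigma_0\in[1,n]$ on the spread of the seed sets to be served. The choice $\sigma_0=1$ serves all admissible seed sets.

Write $\widehat{\mathbb E}$ for the average over sampled sets $Q$. For a probability distribution $\pi$ on $E_{\mathcal C}$, put
$$y=\pi(Q),\qquad g=(1-y)^k,\qquad q=1-g,$$
$$\Delta(\pi)=\max_{l\in E_{\mathcal C}}\widehat{\mathbb E}\big[g\,(\mathbf 1[l\in Q]-y)\big].$$
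Here $q$ is the probability that $k$ independent draws from $\pi$ meet $Q$. Let $\tau=1/M+\sqrt{\ln M/(2M)}$.

**Algorithm 1.**

1. Sample $\theta=\big\lceil6M^2\frac n{\sigma_0}\big(k(M+1)\ln(|E_{\mathcal C}|+1)+\ln\frac8\delta\big)\big\rceil$ independent sets $Q$.
2. Start with $\pi$ a point mass, and perform $4M^2k^2$ Frank–Wolfe steps [12]. Each step finds a candidate $l$ attaining $\Delta(\pi)$ and sets $\pi\gets(1-\nu)\pi+\nu\mathbf 1_l$, where $\nu=1/(2Mk^2)$. Keep the iterate with the smallest $\Delta(\pi)$.
3. Draw $\lceil(M+2)\ln(2/\delta)\rceil$ menus. Each entry consists of $k$ draws from $\pi$, and all draws are independent.
4. Return the menu with the largest score $W=\widehat{\mathbb E}[\min\{a-q,\tau\}]$.

### 6.2 Theoretical Analysis

**Theorem 6.1.** Let $M\ge100$. With probability at least $1-\delta$, Algorithm 1 returns a menu satisfying
$$\frac1M\sum_i\sigma(A_i,S)\ge\Big(1-\frac1e-\frac{11\ln M}M\Big)\mathrm{OPT}(S)$$
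simultaneously for all admissible $S$ with $\sigma(S)\ge\sigma_0$. It runs in time polynomial in the input size, $M$ and $\log(1/\delta)$. Its expected number of arithmetic operations is
$$\mathrm{poly}(kM)\cdot(m+n+|E_{\mathcal C}|)\,(1+\sigma^\circ/\sigma_0)\log^2(n/\delta).$$

Throughout the proof, $Z_O$ is defined with $\gamma=1/e$.

**Sampling Error.** Let
$$\beta=\max\{\sigma_0/n,\ \max_O\mathbb E[o]\},\qquad b=\max_O\widehat{\mathbb E}[o].$$
By (1), $n\beta\le\mathrm{OPT}(S)$ for every seed set in the theorem.

For a fixed menu and a fixed $O$, both $Z_O$ and $o$ lie in $[-1,1]$ and have second moment at most $\mathbb E[a+o]\le2\beta$. By Bernstein's inequality, each sample mean errs by more than $\beta/M$ with probability at most $2\exp(-\theta\beta/(6M^2))$. There are at most $(|E_{\mathcal C}|+1)^{k(M+1)}$ choices of the menu and $O$. With probability at least $1-\delta/2$, therefore,
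$$b\le2\beta,\qquad\mathbb E[Z_O]\ge\widehat{\mathbb E}[Z_O]-\beta/M\quad\text{for all menus and all }O.\tag{10}$$

**The Distribution.** Let $\Phi(\pi)=\widehat{\mathbb E}[1-(1-y)^{k+1}]/(k+1)$. Since $k$ draws form a solution, $\widehat{\mathbb E}[q]\le b$, and so $0\le\Phi\le\widehat{\mathbb E}[q]/k\le b/k$.

Along a step of Line 2, $\Phi$ has initial derivative $\Delta(\pi)$. Its second derivative is at least
$$-k\,\widehat{\mathbb E}[(\mathbf 1[l\in Q]-y)^2]\ge-k\,\widehat{\mathbb E}[\mathbf 1[l\in Q]+y]\ge-2kb.$$
Each step thus increases $\Phi$ by at least $\nu\Delta(\pi)-\nu^2kb$. Summing over the steps shows that the retained iterate has $k\Delta(\pi)\le b/M$.

Put $H=-g\ln g$, with $H=0$ when $g=0$. Then $kyg\le H\le\min\{q,1/e\}$. For every solution $O$,
$$\widehat{\mathbb E}[og]\le k\max_l\widehat{\mathbb E}[g\,\mathbf 1[l\in Q]]\le\widehat{\mathbb E}[H]+b/M.\tag{11}$$

**The Rounding.** For a fixed $Q$ and a random menu from Line 3, $Ma$ has distribution $\mathrm{Bin}(M,q)$. Hoeffding's inequality gives
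$$\begin{aligned}\mathbb E(a-q-\tau)_+&\le\mathbb E\big[a\,\mathbf 1[a>q+\tau]\big]\\&=q\Pr[1+\mathrm{Bin}(M-1,q)>M(q+\tau)]\\&\le q\,e^{-2(M\tau-1)^2/M}=q/M.\end{aligned}$$
Hence the expected score is at least $-b/M$. Always $W\le\widehat{\mathbb E}[a]\le b$. Markov's inequality applied to $b-W$ shows that one trial has $W\ge-2b/M$ with probability at least $1/(M+2)$. (If $b=0$, then $W=0$.) With probability at least $1-\delta/2$, the returned menu satisfies
$$W\ge-2b/M.\tag{12}$$

**Approximation Guarantee.** Let $t=e\tau$, which is at most $1/2$ for $M\ge100$. We claim that, pointwise,
$$Z_O\ge(1-t)(H-og)+\min\{a-q,\tau\}-t^2o.\tag{13}$$

For $o=0$, this follows from $a\ge(1-t)H+(a-q)$ and $1/e\ge(1-t)H+\tau$.

For $o=1$, we have $Z_O=(a-q)+1/e-g$, so it suffices to show $(1-t)H+tg\le1/e+t^2$. Maximizing the left side over $g>0$ gives
$$\frac{(1-t)\,e^{t/(1-t)}}e\le\frac{e^{2t^2}}e\le\frac1e+t^2.$$
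This proves (13).

Averaging (13) and applying (11) and (12) yields $\widehat{\mathbb E}[Z_O]\ge-(3/M+t^2)b$. By (10),
$$\mathbb E[Z_O]\ge-\Big(\frac7M+2t^2\Big)\beta\ge-\frac{11\ln M}M\,\beta.$$
The last step uses $\tau\le1.1\sqrt{\ln M/(2M)}$ and $7\le2\ln M$. Lemma 3.2, with $O$ optimal for $S$, now gives the guarantee.

**Time Complexity.** A node $v$ lies in $R$ with probability $\sigma(\{v\})/n$. Processing it takes time proportional to one plus the number of edges and candidates entering it. One sample therefore costs $O((m+n+|E_{\mathcal C}|)\sigma^\circ/n)$ in expectation, and linear time in the worst case. Each step of Line 2 and each trial of Line 3 takes $\mathrm{poly}(kM)$ passes over the samples and candidates. The stated bounds follow. ∎

### 6.3 Comparison with AIS

AIS solves a new optimization problem for each seed set, whereas Algorithm 1 is run once. Afterwards, a uniformly random entry has the stated ratio in expectation without any access to $S$, and choosing the best entry only requires comparing $M$ spreads. Under the assumption $\sigma(S)\ge\sigma^\circ$ of [4], one may supply $\sigma_0=\sigma^\circ$. The preprocessing is then nearly linear for fixed $k$ and $M$.

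Theorems 4.1, 5.1 and 6.1 together give the cost of making the guarantee of AIS hold for all seed sets.

**Corollary 6.2.** Fix $\varepsilon\in(0,1/2)$. Every instance has a menu of ratio $1-1/e-\varepsilon$ with two entries. Such a menu with $O(\varepsilon^{-1}\log(1/\varepsilon))$ entries can be found in randomized polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm can guarantee at most $c/\varepsilon$ entries.

**Remark.** The seed set affects the recommendation only through the index of an entry. One bit about the seeds thus suffices in principle. For menus computed in polynomial time, the optimal index length is $(1+o(1))\log_2(1/\varepsilon)$ bits as $\varepsilon\to0$, unless $\mathrm{NP}=\mathrm{RP}$.

## 7 Conclusion

We determined the exact worst-case ratio of $M$ precomputed solutions for IMA. We also showed that, unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time ratio falls short of $1-1/e$ by between $\Omega(1/M)$ and $O(\log M/M)$. The logarithmic gap remains open. The constant $c$ is small and has not been optimized, so the lower bound describes a growth rate and does not prescribe practical menu sizes. The exact polynomial-time ratio is open even for two entries.
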